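# Tight Query Complexity of Zeroth-Order Proximal SVRG with a Convex Regularizer for Every Minibatch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazemi and Wang showed that ZO-PSVRG+ with minibatch size $b$ finds an $\epsilon$-accurate point of a nonconvex composite sum of $n$ functions in $d$ variables with $O(d(n/\sqrt b+b)/\epsilon)$ function queries. For constant $b$, this is no better than the bound for proximal gradient descent. We prove that their bound is tight for every $b$, over all epoch lengths and all stepsizes up to $1/L$, even when $d=4$ and the regularizer is the indicator of a box. If $n\ge4b$ and $d\ge8b+2$, the $n/\sqrt b$ barrier holds for every iterate, every sequence of minibatches, and every schedule of such stepsizes and epochs fixed in advance.

We also determine how the cost depends on the parameter $\gamma$ of the gradient mapping that measures accuracy. With single samples, full snapshots and stepsizes at most $\gamma$, the exact exponent of $n$ rises continuously from $2/3$ to $1$ as $\gamma$ decreases from $1/(2L)$ to $1/(2Ln)$. One extra proximal step from a random iterate recovers the exponent $2/3$ for all $b\le n^{2/3}$. For the uniformly sampled output, we obtain matching bounds for the random-direction estimator as well. The lower bounds concern these algorithms and are not oracle lower bounds.

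**Keywords:** Nonconvex optimization, Zeroth-order methods, Proximal SVRG, Lower bounds, Minibatch size, Gradient mapping

## Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where the $f_i$ are smooth, possibly nonconvex, and accessible through their values. The regularizer $h$ is proper, closed and convex. Cost is measured in stochastic zeroth-order (SZO) calls.

When $h=0$, SVRG reduces the squared gradient norm to $\epsilon$ with $O(n+n^{2/3}/\epsilon)$ component gradients, using one sample per step (Reddi et al, 2016a; Allen-Zhu and Hazan, 2016). For convex $h$, Reddi et al (2016b) obtained $O(n+n/(\sqrt b\,\epsilon))$ for $b\le n^{2/3}$, and asked for methods that beat proximal gradient descent with constant minibatches. Li and Li (2018, 2022) reduced the number of proximal steps and allowed subsampled snapshots, but kept the term $n/\sqrt b$. Following Huang et al (2019) and Ji et al (2019), Kazemi and Wang (2024) established the zeroth-order counterpart for all $b$. They asked whether a nearly optimal rate is possible with a minibatch size independent of $n$ and $d$.

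Faster rates are available for other algorithms. Recursive estimators attain the order $\sqrt n$ (Fang et al, 2018; Pham et al, 2020; Li and Li, 2022), as does Kazemi and Wang's ZO-PSPIDER+. Yang et al (2019) analyze a two-step variant of SVRG, and Rando et al (2025) and Zhang and Tang (2026) study other zeroth-order estimators. First-order oracle lower bounds have order $\sqrt n$ (Zhou and Gu, 2019; Peng et al, 2026), so they do not explain the term $n/\sqrt b$. This leaves a question: *Does a convex regularizer really force SVRG to use large minibatches, or is this an artifact of the analysis?*

We show that large minibatches are necessary under the criterion used by Kazemi and Wang, and we determine how far the requirement relaxes under weaker criteria. Table 1 summarizes the results. In it, $\eta$ is the stepsize and $g_\gamma$ is the gradient mapping with parameter $\gamma$.

**Table 1:** SZO complexity with full snapshots, for $L=\Delta=1$, $n\ge2$, $d\ge4$ and $\eta\le1$. An additive $dn$ is omitted. We set $b_*=b$ for the coordinate estimator (CoordSGE) and $b_*=b/d$ for the random-direction estimator (RandSGE).

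| Result | Estimator | Criterion | SZO complexity |
|---|---|---|---|
| Kazemi and Wang, Eq. (10) | CoordSGE | $g_\eta$ | $O\big(\frac d\epsilon(\frac n{\sqrt b}+b)\big)$ |
| Kazemi and Wang, Eq. (13) | RandSGE | $g_\eta$ | $O\big(\frac{nd^{3/2}}{\epsilon\sqrt b}+\frac{b\sqrt d}\epsilon\big)$ |
| Corollary 5 | both | $g_\eta$ | $\Theta\big(\frac d\epsilon(\frac n{\sqrt{1+b_*}}+b_*)\big)$ |
| Corollary 6 | both | $g_\gamma$, with $\eta\le\gamma\in[\frac1{2n},\frac12]$ | $\Theta\big(\frac d\epsilon(\frac{n^{2/3}}{\gamma^{1/3}}+\frac{b_*}\gamma)\big)$ |
| Corollary 7 (one extra step) | both | $\operatorname{dist}(0,\partial F)$ | $O\big(\frac d\epsilon(n^{2/3}+b_*)\big)$ |

## Main Contributions

1) We construct a box-constrained problem on which ZO-PSVRG+ visits no accurate point during $\Omega(1/(\epsilon\sqrt b))$ epochs (Theorems 1 and 2). This holds on every sample path when $n\ge4b$ and $d\ge8b+2$, and in expectation at each iterate when $n\ge2$ and $d\ge4$. The stepsizes are at most $1/L$, and the schedule is fixed in advance. The construction also applies to first-order ProxSVRG and ProxSVRG+.

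2) We show that the useful length of an epoch is governed by $b_*\gamma/\eta$. Measuring accuracy with parameter $\gamma$ in place of $\eta$ acts like multiplying the minibatch size by $\gamma/\eta$. Lower bounds (Theorems 2 and 3) and a new upper bound (Theorem 4) give the tight rates in Table 1.

3) We show that one extra proximal step removes the small-minibatch penalty in the SZO count, also under the Polyak-Łojasiewicz (PL) condition (Corollary 7 and Theorem 8).

All proofs are in the supplemental materials.

## Implications of the Proposed Analysis

For ZO-PSVRG+ with the criterion $g_\eta$, the answer to Kazemi and Wang's question is negative. A constant minibatch gains at most a constant factor over zeroth-order proximal gradient descent. With RandSGE, this remains true for every $b\le d$.

The obstruction is sampling noise that keeps the iterates slightly away from an active constraint. They can therefore be close to nearly stationary points without being nearly stationary themselves. One accurate step repairs this, provided its time is chosen at random. The repair has a price: small minibatches then use small stepsizes, and hence more proximal steps.

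## Preliminaries

The two gradient estimators, CoordSGE and RandSGE, are

$$\hat\nabla f_i(x)=\sum_{j=1}^d\frac{f_i(x+\mu e_j)-f_i(x-\mu e_j)}{2\mu}e_j,\qquad \hat\nabla_rf_i(x,\omega)=\frac{d\,(f_i(x+\mu\omega)-f_i(x))}{\mu}\,\omega,$$

where $\omega$ is uniform on the unit sphere. For CoordSGE we allow $\mu=0$, meaning exact gradients.

Write $\mathrm{Prox}_{\gamma h}(x)=\arg\min_y\{h(y)+\|y-x\|^2/(2\gamma)\}$ and $\partial F=\nabla f+\partial h$. The gradient mapping is

$$g_\gamma(x)=\gamma^{-1}\big(x-\mathrm{Prox}_{\gamma h}(x-\gamma\nabla f(x))\big).$$

Its norm is nonincreasing in $\gamma$ (Beck, 2017, Theorem 10.9). By nonexpansiveness of the proximal map, it is at most $\operatorname{dist}(0,\partial F(x))$.

**Definition 1** A random point $x$ is $\epsilon$-accurate at resolution $\gamma$ if $\mathbb E\|g_\gamma(x)\|^2\le\epsilon$.

The theorems of Kazemi and Wang take $\gamma$ equal to the stepsize. We use their assumptions.

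**Assumption 1** Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2** For every $x$, $\frac1n\sum_i\|\hat\nabla f_i(x)-\hat\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

Let $\mathcal P$ be the class of problems (1) that satisfy both assumptions and $F(x_0)-F^*\le\Delta$, where $F^*=\inf F$. Put $s_n=\min\{n,\lceil\sigma^2/\epsilon\rceil\}$. A box is a product of closed intervals. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may change between occurrences. Except in Theorem 8, we assume $\epsilon\le cL\Delta$.

## ZO Proximal Stochastic Method (ZO-PSVRG+)

We write the method of Kazemi and Wang with a single counter $t$ and $T=Sm$ steps.

**Algorithm 1** (ZO-PSVRG+). For each epoch $s=1,\dots,S$:

1. Set the snapshot $\tilde x=x_{(s-1)m}$ and compute $\hat g=\frac1{\mathcal B}\sum_{i\in I_{\mathcal B}}\hat\nabla f_i(\tilde x)$.
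2. For $t=(s-1)m,\dots,sm-1$, draw a minibatch $I_t$ of size $b$ and set
$$\hat v_t=\frac1b\sum_{i\in I_t}\big(\hat\nabla f_i(x_t)-\hat\nabla f_i(\tilde x)\big)+\hat g,\qquad x_{t+1}=\mathrm{Prox}_{\eta h}(x_t-\eta\hat v_t).\tag{2}$$

The output $\hat x$ is uniform on $x_0,\dots,x_{T-1}$.

The RandSGE variant uses $\hat\nabla_r$ inside the sum in (2). Each sample has an independent direction, shared by its two terms. Indices are sampled uniformly with replacement, except that $I_{\mathcal B}=[n]$ when $\mathcal B=n$. As in the source, a run is charged

$$d(S\mathcal B+Tb_*)\tag{3}$$

SZO calls, where $b_*=b$ for CoordSGE and $b_*=b/d$ for RandSGE. Our lower bounds also hold if $\hat x$ is uniform on $x_1,\dots,x_T$.

## Lower Bounds for ZO-PSVRG+

This section concerns CoordSGE. The first result allows the parameters to vary during the run.

**Theorem 1** *Let $n\ge4b$, $d\ge8b+2$ and $\sigma^2\ge Cb\epsilon$. Fix $\mu\ge0$, any sequence of epoch lengths, and any stepsizes $\eta_t\in(0,1/L]$. There is a problem in $\mathcal P$, with $h$ the indicator of a box, that has the following property. For every choice of batches and of minibatches of size at most $b$, each iterate $x_t$ computed in the first $cL\Delta/(\epsilon\sqrt b)$ epochs satisfies*

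$$\operatorname{dist}(0,\partial F(x_t))^2\ \ge\ \|g_{\eta_{t-1}}(x_t)\|^2\ >\ \epsilon .$$

Thus returning the best iterate does not help, and neither does shuffling or choosing the samples adaptively. In expectation, four dimensions suffice and coarser resolutions are covered.

**Theorem 2** *Let $n\ge2$, $d\ge4$, $0<\eta\le\gamma\le1/L$ and $\sigma^2\ge Cb\epsilon\gamma/\eta$. For any $m$, $\mathcal B$ and $\mu\ge0$, there is a problem in $\mathcal P$, with $h$ the indicator of a box, such that $\mathbb E\|g_\gamma(x_t)\|^2>\epsilon$ for $x_0$ and for every iterate computed in the first*

$$c\,\frac{L\Delta}{\epsilon}\sqrt{\frac{\eta}{b\gamma}}$$

*epochs.*

The hard problem has a clock coordinate, a slider coordinate, and further coordinates held near a constraint. Early in each long epoch, the clock descends a slope and sends the slider from one end of an interval to the other. The clock then slows down and consumes little of the objective gap. By this time the slider is far from its snapshot value, so sampling noise keeps the remaining coordinates off their constraint. The next slope is timed to arrive before the next snapshot. The ends of the interval erase the slider's randomness, which keeps the timing exact over any number of epochs.

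Building a function along a known trajectory is a classical device; see Cartis et al (2010). The noise term of projected stochastic gradient methods already appears in the bounds of Ghadimi et al (2016). Our construction sustains this noise despite variance reduction.

## Analysis for ZO-PSVRG+ (RandSGE)

Random directions also perturb the clock, so we use a different example. The conclusion here concerns only the uniformly sampled output.

**Theorem 3** *Let $d\ge3$ and $0<\eta\le\gamma\le1/L$. Suppose that Algorithm 1 with RandSGE satisfies $\mathbb E\|g_\gamma(\hat x)\|^2\le\epsilon$ on every problem in $\mathcal P$ whose components are identical. Then*

$$S\ \ge\ \frac{cL\Delta}{\epsilon\sqrt{1+b\gamma/(d\eta)}} .$$

## Convergence Analysis for ZO-PSVRG+

The remaining results hold for both estimators. Define

$$\delta^2=\frac{2I(\mathcal B<n)\sigma^2}{\mathcal B}+5L^2d^2\mu^2,$$

where $I(\cdot)$ equals one if its argument holds and zero otherwise.

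**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le\gamma\le1/(2L)$, and suppose that*

$$m=1\qquad\text{or}\qquad(1+\eta mL)^2\le c_0\,b_*\gamma/\eta.\tag{4}$$

*Then, on every problem in $\mathcal P$,*

$$\mathbb E\|g_\gamma(\hat x)\|^2\le36\Big(\frac{\Delta}{\eta T}+\delta^2\Big).$$

For $\eta mL\ge1$ and $\gamma=\eta$, condition (4) is Kazemi and Wang's restriction $\eta mL\lesssim\sqrt{b_*}$. For $\gamma=1/(2L)$, it relaxes to $\eta^3m^2L^3\lesssim b_*$.

The proof uses the Moreau envelope argument of Davis and Drusvyatskiy (2019). The additional ingredient is Lemma 15, which bounds the distance to the snapshot over blocks of about $1/(\eta L)$ steps. This retains cancellation in the noise that is lost when the lengths of individual steps are added.

**Corollary 5** Let $n\ge2$ and $d\ge4$, and fix $b$. Consider all choices of $\eta\le1/L$, $m$, $S$, $\mathcal B$ and $\mu$ that guarantee $\mathbb E\|g_\eta(\hat x)\|^2\le\epsilon$ throughout $\mathcal P$. Their least SZO cost is

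$$\Theta\left(ds_n+d\Big(\frac{s_n}{\sqrt{1+b_*}}+b_*\Big)\frac{L\Delta}{\epsilon}\right).\tag{5}$$

For CoordSGE, this is Kazemi and Wang's bound plus the cost of the first snapshot. For RandSGE and $b\ge d$, it shows that their term $s_nd^{3/2}/(\epsilon\sqrt b)$ is necessary.

In the next two corollaries, we take

$$\mathcal B=\min\{n,\lceil C\sigma^2/\epsilon\rceil\},\qquad\mu\le c\sqrt\epsilon/(Ld).\tag{6}$$

Up to constants, these are the choices made in the source.

**Corollary 6** Let $n\ge2$ and $d\ge4$. Fix $b$ and $\gamma\in[1/(2Ls_n),1/(2L)]$, and assume (6). Consider all choices of $\eta\le\gamma$, $m$ and $S$ that guarantee $\mathbb E\|g_\gamma(\hat x)\|^2\le\epsilon$ throughout $\mathcal P$. Their least SZO cost is

$$\Theta\left(ds_n+d\Big(\frac{s_n^{2/3}}{(L\gamma)^{1/3}}+\frac{b_*}{L\gamma}\Big)\frac{L\Delta}{\epsilon}\right).\tag{7}$$

It is attained by $m=\lceil\mathcal B/b_*\rceil$ and $\eta=\gamma\min\{1,\,cb_*/(2\mathcal BL\gamma)^{2/3}\}$.

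For example, take $b=1$, $s_n=n$ and $\gamma=n^{-a}/(2L)$ with $0\le a\le1$. The coefficient of $L\Delta/\epsilon$ then has order $dn^{(2+a)/3}$.

For a point $x$, let $\hat g(x)$ be a fresh batch estimate as in step 1 of Algorithm 1. Define the extra step

$$x^+=\mathrm{Prox}_{h/(2L)}\big(x-\hat g(x)/(2L)\big).\tag{8}$$

Such a step is the standard way to pass from a small gradient mapping to a small subgradient (Nesterov, 2013).

**Corollary 7** On any problem in $\mathcal P$, run Algorithm 1 with the parameters of Corollary 6 for $\gamma=1/(2L)$, and apply (8) to $\hat x$. Then $\mathbb E\operatorname{dist}(0,\partial F(\hat x^+))^2\le\epsilon$ after

$$O\big(ds_n+d(s_n^{2/3}+b_*)L\Delta/\epsilon\big)$$

SZO calls.

If the time of the extra step were fixed in advance, it would be an epoch of length one in a predetermined schedule. Under the hypotheses of Theorem 1, the lower bound would then still apply.

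## Convergence Under PL Condition

Assume that, for some $0<\lambda\le L$ and all $x$,

$$\operatorname{dist}(0,\partial F(x))^2\ge2\lambda(F(x)-F^*).\tag{9}$$

This follows from the gradient-mapping PL condition used by Kazemi and Wang.

**Theorem 8** *Consider a problem in $\mathcal P$ that satisfies (9). Suppose that $\eta\le\min\{1/(2L),1/(\lambda m)\}$ and that (4) holds with $\gamma=1/(2L)$. Then*

$$\mathbb E[F(x_T^+)-F^*]\le3(1-\lambda\eta/8)^T\Delta+25\delta^2/\lambda.$$

*In particular, let $\epsilon\le\Delta/2$, $\mathcal B=\min\{n,\lceil C\sigma^2/(\lambda\epsilon)\rceil\}$ and $\mu\le c\sqrt{\lambda\epsilon}/(Ld)$. With suitable $\eta$ and $m$, the expected gap is at most $\epsilon$ after*

$$O\Big(d\Big(\mathcal B+\frac L\lambda(\mathcal B^{2/3}+b_*)\Big)\log\frac\Delta\epsilon\Big)$$

*SZO calls.*

For $b=1$ and $\mathcal B=n$, this replaces the source's factor $nL/\lambda$ for ZO-PSVRG+ by $n+n^{2/3}L/\lambda$. We do not claim a matching lower bound under (9).

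## Conclusion

For stepsizes up to $1/L$, Kazemi and Wang's bound for ZO-PSVRG+ cannot be improved at any minibatch size by retuning or by a sharper analysis. A box constraint is enough to remove the $n^{1/3}$ speedup that single-sample SVRG has on smooth problems. The speedup returns at the rate (7) as the resolution becomes coarser, and it returns in full after one proximal step from a random iterate. We leave open whether the RandSGE lower bound also holds for the best iterate.

## Supplemental Materials

For $n\ge2$, the *balanced signs* $a_1,\dots,a_n$ consist of $\lfloor n/2\rfloor$ copies each of $1$ and $-1$, together with one zero if $n$ is odd.

**Lemma 9** A sum $Z$ of $r$ independent uniform samples from the balanced signs is symmetric, and $\mathbb P(|Z|\ge\sqrt r/6)\ge1/5$.

*Proof* Let $\varrho\ge2/3$ be the fraction of nonzero signs. Then $\mathbb EZ^2=r\varrho$ and $\mathbb EZ^4=r\varrho+3r(r-1)\varrho^2\le3r^2\varrho^2$. The Paley–Zygmund inequality gives $\mathbb P(Z^2\ge r\varrho/24)\ge(23/24)^2/3>1/5$. □

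**Lemma 10** Let $\eta\le\gamma\le1/L$. The following hold for both estimators.

(a) Some problem in $\mathcal P$ with identical components has $\|g_\gamma(x_t)\|^2>\epsilon$ for all $t\le c\Delta/(\eta\epsilon)$.

(b) If $\mathcal B<n$ and $\mathcal B\le\sigma^2/(3600\epsilon)$, some problem in $\mathcal P$ has $\mathbb E\|g_\eta(x_t)\|^2>\epsilon$ for all $t$.

*Proof* Put $G=5\sqrt\epsilon$. Both examples depend on one coordinate $u$ and have linear components, so $\hat v_t=\hat g$.

For (a), take $f_i=-Gu$ on $[0,\Delta/G]$ and $u_0=0$. Then $\|g_\gamma(x_t)\|=G$ whenever $(\eta t+\gamma)G^2\le\Delta$.

For (b), take $f_i=(G+\sigma a_i)u$ on $[0,\infty)$, with balanced signs and $u_0=\eta G$. By Lemma 9, each batch has $\hat g\le-G$ with probability at least $1/10$. On this event, all iterates computed in the epoch satisfy $u_t\ge\eta G$. Every such point, including $x_0$, has $\|g_\eta\|^2=25\epsilon$. □

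### Construction of the Hard Problem

**Scaling.** We construct components $\bar f_i$ with $\ell$-Lipschitz gradients, for an absolute constant $\ell\ge13$. We then put $G=5\sqrt\epsilon$ and

$$f_i(x)=\frac{\ell G^2}{L}\bar f_i\Big(\frac{Lx}{\ell G}\Big),$$

and scale the box accordingly. The two runs of the algorithm correspond under

$$\bar\eta=\frac{\eta L}\ell,\quad\bar\gamma=\frac{\gamma L}\ell,\quad\bar\mu=\frac{\mu L}{\ell G},\quad\bar\Delta=\frac{L\Delta}{\ell G^2},\quad\bar\sigma=\frac\sigma G,\quad g_\gamma=G\bar g_{\bar\gamma}.\tag{S1}$$

Until the end of the proof of Theorem 2, we use the scaled quantities and drop the bars. All stepsizes and resolutions are then at most $1$, and $\Delta$ exceeds a large constant. It suffices to bound the squared gradient mapping below by $1/10$.

If $\mu>1$, take $h=0$, $x_0=0$ and $f_i=\frac P{2\pi}\sin(2\pi u/P)$, where $u$ is the first coordinate and $P=2\mu/\lceil2\mu\rceil\in[1/2,1]$. The gradient is $4\pi$-Lipschitz, and CoordSGE vanishes identically. The method therefore stays at a point with gradient norm $1$, which proves both theorems in this case. From now on, $\mu\le1$.

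**Components.** Fix integers $N,k\ge1$ and vectors $a_i\in\mathbb R^k$ with $\sum_ia_i=0$ and $\|a_i\|\le1$. Set

$$D=18\sqrt{bN},\qquad R=72D,\qquad U=\Delta/11\ge26.$$

Let $\vartheta(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Fix a smooth, compactly supported $\chi_0$ that equals the identity on $[-2,2]$. Define

$$\chi(r)=R\chi_0(r/R),\qquad\varphi_+(z)=\vartheta(2z/R-\tfrac12),\qquad\varphi_-=1-\varphi_+,\qquad\zeta(r)=\vartheta(r-25)-\vartheta(r-27).$$

The functions $\varphi_\pm$ are locally constant outside $[R/4,3R/4]$ and satisfy $|\varphi_\pm'|\le3/R$. The function $\zeta$ takes values in $[0,1]$, vanishes outside $(25,28)$, and equals $1$ on $[26,27]$.

Lemma 12 will choose *sites* $\bar u_j\ge0$ with $\bar u_{j+1}\ge\bar u_j+30R$, and *depths* $\theta_j\in[0,1]$. Given these, let

$$q(u)=-1+2\sum_{j\ge1}(-1)^{j+1}\vartheta\Big(\frac{u-\bar u_j}R-1\Big),\qquad\psi(u)=-10\int_0^u\Big(1-\sum_{j\ge1}\theta_j\zeta\Big(\frac{r-\bar u_j}R\Big)\Big)dr.$$

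Thus $q$ switches between $-1$ and $1$ on each interval $[\bar u_j+R,\bar u_j+2R]$, and $|q'|\le3/R$.

Write $x=(u,z,y^+,y^-)\in\mathbb R^{2+2k}$, where $u$ is the clock and $z$ is the slider. Any further coordinates are unused. Define

$$f_i(x)=\psi(u)-q(u)\chi(z)+\sum_\pm\Big[\frac{\langle\mathbf 1,y^\pm\rangle}{\sqrt k}+D\varphi_\pm(z)\,\chi(\langle a_i,y^\pm\rangle)\Big].\tag{S2}$$

Let $x_0=0$, and let $h$ be the indicator of $X=[0,U]\times[0,R]\times[0,6/\sqrt k]^{2k}$.

**Lemma 11** For all sites and depths, the $f_i$ have $\ell$-Lipschitz gradients, Assumption 2 holds with $\sigma^2=CbN$, and $F(x_0)-F^*\le\Delta$.

*Proof* The gradients are continuous and piecewise smooth. For $j=0,1,2$, the $j$th derivatives of $q$ and $\varphi_\pm$ are $O(R^{-j})$, and that of $\chi$ is $O(R^{1-j})$. Also $|\psi''|\le15/R$. Since $\|a_i\|\le1$, the Hessian of (S2) has norm $O((1+D)/R)=O(1)$ wherever it exists.

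Only the last term of (S2) depends on $i$. Its central difference is at most $CD$ in absolute value in coordinate $z$, and at most $CD|a_{ij}|$ in coordinate $y_j^\pm$. The variance is therefore at most $CD^2$.

Near $X$, every occurrence of $\chi$ acts as the identity, so

$$f(x)=\psi(u)-q(u)z+\langle\mathbf1,y^++y^-\rangle/\sqrt k.\tag{S3}$$

On $X$, we have $\psi\ge-10U$. The term $-qz$ is nonnegative for $u\le R$, and is at least $-R\ge-U$ otherwise. Since $F(0)=0$, the gap is at most $11U$. □

**Updates.** A dot denotes the central difference of radius $\mu$, that is, the average of the derivative over an interval of radius $\mu$. Let $\bar a_t$ be the mean of the $a_i$ over minibatch $t$.

Suppose that the snapshot has $\tilde z\in\{0,R\}$. Then $\dot\varphi_\pm(\tilde z)=0$, and exactly one of $\varphi_\pm(\tilde z)$ is zero. Call the corresponding block *active*, and denote its variables and function by $y$ and $\varphi$. At the snapshot, the $u$, $z$ and $y$ entries of $\hat\nabla f_i$ do not depend on $i$. They cancel in (2) for every batch. Ignoring the constraint $u\le U$, the updates are

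$$\begin{aligned}u_{t+1}&=u_t+\eta_t\big(-\dot\psi(u_t)+\dot q(u_t)z_t\big),\\ z_{t+1}&=\Pi\big(z_t+\eta_t(q(u_t)-r_t)\big),\\ y_{t+1}&=\Pi\big(y_t-\eta_t(\mathbf1/\sqrt k+D\varphi(z_t)\bar a_t)\big).\end{aligned}\tag{S4}$$

Here $\Pi$ is projection onto the relevant intervals, and $r_t=D\sum_\pm\dot\varphi_\pm(z_t)\langle\bar a_t,y_t^\pm\rangle$. Since $\|y_t^\pm\|\le6$,

$$|r_t|\le36D/R=\tfrac12,\qquad\text{and }r_t=0\text{ if }\operatorname{dist}(z_t,\{0,R\})\le R/4-1.\tag{S5}$$

The *duration* of a set of steps is the sum of their stepsizes.

**Lemma 12** Fix epoch lengths and stepsizes $\eta_t\le1$, and omit the constraint $u\le U$. The sites and depths can be chosen so that the following hold for every choice of samples.

(a) The sequence $u_t$ is nondecreasing and does not depend on the samples. It increases by at most $50R$ per epoch. Every snapshot has $z\in\{0,R\}$.

(b) Each $t$ has one of two types:

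- **Type I:** $-\partial_uf(x_t)\in[7,13]$.
- **Type II:** for some $t'<t$, the steps $t',\dots,t-1$ lie in one epoch, have duration at least $2$, and all satisfy $\varphi(z_j)=1$.

The type and the index $t'$ do not depend on the samples.

*Proof* We proceed by induction on the epoch, with the following invariant. At the start of an epoch, the clock has a sample-independent value $\bar u$, and all existing sites are at most $\bar u-30R$. Moreover, $z=0$ if $q(\bar u)=-1$, and $z=R$ if $q(\bar u)=1$. This holds at $x_0$, which has type I. A new site at $\bar u$ changes the functions only beyond $\bar u+R$, so it affects neither the earlier steps nor the gradients at earlier iterates.

Let $\tau$ be the duration of the epoch. If $\tau<5R$, add no site. The clock advances by $10\tau<50R$, the slider stays at its endpoint by (S5), and every iterate has type I.

If $\tau\ge5R$, add a site at $\bar u$ with a depth $\theta$ chosen below. Split the epoch into two phases.

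*First phase.* This consists of the steps with $u_t\le\bar u+2R+1$. The clock speed lies in $[7,13]$, so the phase ends within the epoch, at a point with $u\le\bar u+2R+14$. The slider stays at its endpoint while $u_t<\bar u+R$. The remaining steps of the phase have duration at most $(R+14)/7<R/4-1$. As long as $r_t=0$, the slider has speed at most $1$. Induction using (S5) therefore gives $r_t=0$ throughout the phase. Hence $(u_t,z_t)$ depends on neither the samples nor $\theta$ during this phase.

*Second phase.* Now $q$ has changed sign and $\dot q=0$. The clock follows

$$u_{t+1}=u_t+10\eta_t\big(1-\theta\bar\zeta(u_t)\big),$$

where $\bar\zeta(u)\in[0,1]$ is the average of $\zeta((r-\bar u)/R)$ over $|r-u|\le\mu$. Its final position is sample-independent and continuous in $\theta$.

For $\theta=0$, the final position is at least $\bar u+7\tau\ge\bar u+35R$. For $\theta=1$, the speed vanishes on $[\bar u+26R+1,\bar u+27R-1]$. No step can jump over this interval, so the final position is below $\bar u+27R$. By the intermediate value theorem, we can choose $\theta$ so that the final position is exactly $\bar u+30R$.

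During the second phase, (S5) shows that the slider moves toward the opposite endpoint with speed at least $1/2$, and stays there once it arrives. Let $t'$ be the first index at which this phase has lasted at least $2R$. This index exists within the epoch, since otherwise the clock could not reach $\bar u+30R$. From $t'$ onward the slider is at the opposite endpoint, so $\varphi(z_t)=1$. Furthermore,

$$u_{t'}\le\bar u+2R+14+10(2R+1)<\bar u+23R.$$

An iterate with $u_t\notin(\bar u+25R,\bar u+28R)$ has type I by (S3). Any other iterate has $u_t-u_{t'}\ge2R$, so the steps from $t'$ to $t$ have duration at least $R/5\ge2$. It has type II. The invariant holds again at the end of the epoch. □

Now restore the constraint $u\le U$. As long as $u_t\le U-13$, it changes neither the run nor the $u$ entry of the gradient mapping. By Lemma 12(a), this covers the first

$$\frac{U}{100R}\ \ge\ \frac{c\Delta}{\sqrt{bN}}\tag{S6}$$

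epochs. In this range, type I iterates have $\|g_\gamma\|\ge7$ for every $\gamma\le1$. For type II iterates, we use the fact that, by (S3), the $y_j$ entry of $g_\gamma$ equals

$$\min\{y_j/\gamma,\ 1/\sqrt k\}.\tag{S7}$$

### Proof of Theorem 1

*Proof* Take $N=1$ and $k=4b$. Divide $[n]$ into $k$ classes whose sizes differ by at most one. Let $j(i)$ be the class of $i$, and let $\nu$ be the vector of class frequencies, so that $\nu_j\ge1/(2k)$. The vectors $a_i=(e_{j(i)}-\nu)/\sqrt2$ sum to zero and have norm at most one.

Let $t$ have type II. Minibatch $t-1$ misses at least $3k/4$ classes. For each missing class $j$,

$$D\bar a_{t-1,j}\le-\frac{18\sqrt b}{2\sqrt2\,k}\le-\frac2{\sqrt k}.$$

By (S4), $y_{t,j}\ge\eta_{t-1}/\sqrt k$. Equation (S7) then gives $\|g_{\eta_{t-1}}(x_t)\|^2\ge3/4$. Lemma 11, (S6) and the scaling (S1) complete the proof. □

### Proof of Theorem 2

*Proof* Take $k=1$, balanced signs $a_i$, and $N=\lceil\gamma/\eta\rceil$. Then $\gamma\le N\eta\le2\gamma\le2$. If $t$ has type II, the last $N$ steps satisfy

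$$y_{j+1}=\Pi_{[0,6]}(y_j-\eta-\eta D\bar a_j).$$

We read these increments backward, as in the duality for reflected walks of Siegmund (1976). Put $H_0=0$ and $H_r=-\eta D(\bar a_{t-1}+\dots+\bar a_{t-r})$ for $1\le r\le N$. By Lemma 9, with probability at least $1/5$,

$$|H_N|\ge\frac{\eta D\sqrt{Nb}}{6b}=3N\eta\ge3\gamma.$$

Let $J$ be the first index with $|H_J|\ge3\gamma$. By symmetry, with probability at least $1/10$, this index exists and $H_J>0$. Work on this event.

If projection at the upper endpoint is not used in the last $J$ steps, then $y_t\ge H_J-J\eta\ge\gamma$. Otherwise, its last use produces $y_{t-r}=6$ for some $0\le r<J$. In that case,

$$y_t\ge6+H_r-r\eta\ge6-5\gamma\ge\gamma.$$

In both cases (S7) equals $1$. Hence $\mathbb E\|g_\gamma(x_t)\|^2\ge1/10$. Since $N\le2\gamma/\eta$, Lemma 11, (S6) and (S1) give the theorem. □

### Proof of Theorem 3

*Proof* We return to the original units. Put $\Gamma=b\gamma/(d\eta)$ and $\tau=\sqrt{1+\Gamma}/L$. If $\eta m\le8\tau$, Lemma 10(a) gives $S\ge c\Delta/(\tau\epsilon)$, as required. Assume now that $\eta m>8\tau$.

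Let $D=\sqrt{\Delta\tau}$ and $G=D/\tau$. For $x=(u,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, take $x_0=0$ and

$$f_i(x)=-Gu+Luz,\qquad h(x)=\begin{cases}\|y\|^2/(2\gamma),&0\le u\le D,\ z=0,\\+\infty,&\text{otherwise.}\end{cases}$$

The smoothness constant is $L$, and the gap is $GD=\Delta$. In the first epoch, $\hat g=-Ge_u$, and each RandSGE difference equals $dLu_t\omega_z\omega$. For $j\ne z$, we have $\mathbb E\,\omega_z\omega_j=0$ and $\mathbb E\,\omega_z^2\omega_j^2=1/(d(d+2))$. Every entry of $\hat v_t+Ge_u$ other than $z$ therefore has conditional mean zero and conditional variance

$$\frac{d}{d+2}\cdot\frac{L^2u_t^2}{b}.\tag{S8}$$

By nonexpansiveness of projection,

$$\mathbb E(D-u_{t+1})^2\le\mathbb E(D-u_t-\eta G)^2+\eta^2L^2\,\mathbb Eu_t^2/b.$$

Let $m_1=\lfloor m/2\rfloor$, so that $\eta m_1\ge2\tau$. Define $\rho\ge0$ by $\rho^2D^2=m_1^{-1}\sum_{t<m_1}\mathbb Eu_t^2$. Sum the last inequality over $t<m_1$, use $m_1^{-1}\sum_{t<m_1}\mathbb Eu_t\le\rho D$, and divide by $\eta m_1GD$. This gives

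$$2(1-\rho)\le\frac\tau{\eta m_1}+\frac\eta\tau+\frac{\eta L^2\tau}b\rho^2\le\frac32+2\rho^2.$$

The last step uses $\eta L^2\tau\le\eta L+\sqrt{b(\eta L)(\gamma L)/d}\le2b$. It follows that $\rho\ge1/5$.

The $y$ block satisfies $y_{t+1}=(y_t-\eta\hat v_t^y)/(1+\eta/\gamma)$, and its gradient mapping is $y_t/(2\gamma)$. By (S8), orthogonality of martingale differences, and $d\ge3$, for $t\le m$ we have

$$\mathbb E\|y_t\|^2\ge\frac{\eta^2dL^2}{5b}\sum_{j<t}(1+\eta/\gamma)^{-2(t-j)}\,\mathbb Eu_j^2.$$

Put $N=\lceil\gamma/\eta\rceil\le m/4$. Each $j<m_1$ contributes with weight at least $e^{-4}$ at the $N$ times $j+1,\dots,j+N$, all of which are below $m$. Hence

$$\sum_{t=1}^{m-1}\mathbb E\|g_\gamma(x_t)\|^2\ge c\,\frac{\eta^2NdL^2}{\gamma^2b}\,mD^2\ge c\,\frac{mL^2\Delta\tau}{\Gamma}\ge\frac{c\,mL\Delta}{\sqrt{1+\Gamma}}.$$

By hypothesis, the left side is at most $Sm\epsilon$. □

### Lemmas for the Upper Bounds

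Fix $\eta\le\gamma\le1/(2L)$. Let $\mathbb E_t$ condition on everything drawn before minibatch $t$, including the current batch. Write

$$\hat v_t=\nabla f(x_t)+\beta_t+\xi_t,\qquad\xi_t=\hat v_t-\mathbb E_t\hat v_t.$$

The next estimates are standard; compare Lemmas 15 and 16 of Kazemi and Wang.

**Lemma 13** We have $\mathbb E\|\beta_t\|^2\le\delta^2$ and

$$\mathbb E\|\xi_t\|^2\le\frac{3L^2}{b_*}\mathbb E\|x_t-\tilde x\|^2+\delta^2.$$

A fresh batch satisfies $\mathbb E\|\hat g(x)-\nabla f(x)\|^2\le\delta^2$.

*Proof* By smoothness, $\hat\nabla f_i(x)$ is within $Ld\mu/2$ of $\nabla f_i(x)$, and $\hat\nabla_rf_i(x,\omega)$ is within $Ld\mu/2$ of $d\omega\omega^\top\nabla f_i(x)$. For fixed $v$, we have $\mathbb E[d\omega\omega^\top v]=v$ and $\mathbb E\|d\omega\omega^\top v\|^2=d\|v\|^2$.

Consequently, $\beta_t$ is within $3Ld\mu/2$ of $\hat g-\hat\nabla f(\tilde x)$, whose second moment is at most $I(\mathcal B<n)\sigma^2/\mathcal B$. This proves the first claim, and the same argument proves the last. For $\xi_t$, bound the variance of each of the $b$ independent differences by its second moment and apply Assumption 1. □

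Define the Moreau envelope $F_\gamma(x)=\min_p\{F(p)+\|p-x\|^2/(2\gamma)\}$. The minimizer $p(x)$ is unique, and $w(x)=(x-p(x))/\gamma$ belongs to $\partial F(p(x))$. For any $w\in\partial F(p)$, we have $p=\mathrm{Prox}_{\eta h}(p-\eta\nabla f(p)+\eta w)$. If $p$ and $w$ are determined before minibatch $t$, nonexpansiveness therefore gives

$$\mathbb E_t\|x_{t+1}-p\|^2\le\big\|x_t-p-\eta(\nabla f(x_t)-\nabla f(p))-\eta(w+\beta_t)\big\|^2+\eta^2\mathbb E_t\|\xi_t\|^2.\tag{S9}$$

We use the notation

$$\Phi_t=\mathbb EF_\gamma(x_t)-F^*,\qquad W_t=\mathbb E\|w(x_t)\|^2,\qquad Y_t=\frac\eta{2\gamma}\mathbb E\|\xi_t\|^2,\qquad Q_t=W_t+Y_t+\delta^2.$$

Note that $\Phi_t\ge0$ and $\Phi_0\le\Delta$. The next lemma is the argument of Davis and Drusvyatskiy (2019), with a bias term added.

**Lemma 14** $\Phi_{t+1}\le\Phi_t-\eta W_t/4+\eta\delta^2+\eta Y_t$.

*Proof* Use $p=p(x_t)$ and $w=w(x_t)$ in (S9), and put $a=\eta/(2\gamma)$. Since $1-\eta/\gamma+\eta L\le1-a$, the first term on the right is at most

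$$\big((1-a)\gamma\|w\|+\eta\|\beta_t\|\big)^2\le(1-a)\gamma^2\|w\|^2+2\eta\gamma\|\beta_t\|^2.$$

Insert this into $F_\gamma(x_{t+1})\le F(p)+\|x_{t+1}-p\|^2/(2\gamma)$ and take expectations. □

**Lemma 15** Let $K=\lfloor1/(2\eta L)\rfloor$ and $M=m+2K$. If $\tilde x$ is the snapshot used in step $t$, then

$$\mathbb E\|x_t-\tilde x\|^2\le\frac{C(1+\eta mL)}L\Big(\Delta\,I(t<M)+\eta\sum_{l=\max\{0,t-M\}}^{t-1}Q_l\Big).$$

*Proof* We have $1/4\le\eta KL\le1/2$. Fix $j$, and let $(p,w)$ be a function of $x_j$ with $w\in\partial F(p)$ and $\|x_j-p\|\le\|w\|/(2L)$. Put $A_l=\mathbb E\|x_l-p\|^2$. For $l\ge j$, (S9) and Young's inequality with parameter $\eta L$ give

$$A_{l+1}\le(1+\eta L)^3A_l+\frac{3\eta}L\big(\mathbb E\|w\|^2+\delta^2+Y_l\big).$$

Since $(1+\eta L)^{6K}\le e^3$, it follows that for $j\le a\le a'\le j+2K$,

$$\mathbb E\|x_{a'}-x_a\|^2\le2A_a+2A_{a'}\le\frac C{L^2}\mathbb E\|w\|^2+\frac{C\eta}L\sum_{l=j}^{a'-1}Q_l.\tag{S10}$$

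Suppose that $iK\le a<a'\le(i+1)K$. If $i\ge1$, apply (S10) to $(p(x_j),w(x_j))$ and average over $(i-1)K\le j<iK$, using $1/K\le4\eta L$. If $i=0$, take $j=0$ and use the pair from the envelope with parameter $1/(2L)$. That pair satisfies $\|w\|^2\le4L\Delta$, because $F^*+\|w\|^2/(4L)\le F(x_0)$. In both cases,

$$\mathbb E\|x_{a'}-x_a\|^2\le\frac CL\Big(\Delta\,I(i=0)+\eta\sum_{l=\max\{0,(i-1)K\}}^{a'-1}Q_l\Big).\tag{S11}$$

Cut the interval from the snapshot time to $t$ at the multiples of $K$. There are at most $m/K+2\le4(1+\eta mL)$ pieces. Apply Cauchy–Schwarz to their displacements and then use (S11). Each $Q_l$ appears at most twice, and only for $t-M\le l<t$. A piece with $i=0$ occurs only if $t<M$. □

**Lemma 16** Assume (4). Let $0\le\rho\le1/(2M)$ and $\Lambda_t=(1-\rho)^{-(t+1)}$. Define

$$\mathsf W=\eta\sum_{t<T}\Lambda_tW_t,\qquad\mathsf Y=\eta\sum_{t<T}\Lambda_tY_t,\qquad\mathsf Z=\Delta+\eta\delta^2\sum_{t<T}\Lambda_t.$$

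Then $\mathsf Y\le\mathsf W/8+\mathsf Z$.

*Proof* If $m=1$, then $x_t=\tilde x$ and $Y_t\le\delta^2/2$, which suffices. Otherwise, combine Lemmas 13 and 15 with (4) and $\eta LM\le1+\eta mL$ to obtain

$$\eta Y_t\le\frac{Cc_0}M\Big(\Delta\,I(t<M)+\eta\sum_{l=\max\{0,t-M\}}^{t-1}Q_l\Big)+\frac{\eta\delta^2}2.$$

Choose $c_0$ so that $Cc_0\le1/40$. Since $(1-\rho)^{-M}\le2$, multiplying by $\Lambda_t$ and summing gives

$$\mathsf Y\le(\mathsf Z+\mathsf W+\mathsf Y)/20+\mathsf Z/2.$$

Rearranging proves the claim. □

### Proof of Theorem 4

*Proof* Sum Lemma 14 and apply Lemma 16 with $\rho=0$. This gives $\mathsf W/4\le\mathsf Z+\mathsf Y\le2\mathsf Z+\mathsf W/8$, so $\mathsf W\le16(\Delta+\eta T\delta^2)$.

Since $p(x)=\mathrm{Prox}_{\gamma h}(x-\gamma\nabla f(p(x)))$, nonexpansiveness gives $\|g_\gamma(x)-w(x)\|\le\gamma L\|w(x)\|$. Therefore $\|g_\gamma(x)\|^2\le\frac94\|w(x)\|^2$, and the theorem follows. □

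### Proof of Corollary 5

*Proof* For the lower bound, Lemma 10 forces $\mathcal B\ge cs_n$ and $T\ge cL\Delta/\epsilon$. Also $S\ge1$. Theorems 2 and 3 with $\gamma=\eta$ give $S\ge cL\Delta/(\epsilon\sqrt{1+b_*})$, except for CoordSGE with $\sigma^2<Cb\epsilon$. In that case $s_n\le Cb$, so the term $b_*$ in (5) already dominates $s_n/\sqrt{1+b_*}$. Substitution into (3) proves the lower bound.

For the upper bound, use (6), $\eta=\gamma=1/(2L)$, and

$$m=\max\big\{1,\lfloor\min\{\sqrt{c_0b_*},\,L\Delta/\epsilon\}\rfloor\big\}.$$

Condition (4) holds, because $(1+m/2)^2\le m^2$ when $m\ge2$. By Theorem 4, $S=\lceil CL\Delta/(m\epsilon)\rceil$ epochs suffice. Their cost (3) has order (5). □

### Proof of Corollary 6

*Proof* Put $\Gamma=b_*\gamma/\eta\ge b_*$ and $\Gamma_0=(2\mathcal BL\gamma)^{2/3}\ge1$. Lemma 10(a) and Theorems 2 and 3 show that the cost is at least

$$cd\Big(\frac{\mathcal B}{\sqrt{1+\Gamma}}+\frac{\Gamma}{L\gamma}\Big)\frac{L\Delta}\epsilon.\tag{S12}$$

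This remains true for CoordSGE when the variance hypothesis of Theorem 2 fails, since then $\mathcal B\le C\Gamma$ and the second term dominates.

If $\Gamma\le\Gamma_0$, the first term in parentheses is at least $c\mathcal B^{2/3}(L\gamma)^{-1/3}$. If $\Gamma>\Gamma_0$, the second term is. The second term is also always at least $b_*/(L\gamma)$, and the first snapshot costs $d\mathcal B$. Since $s_n\le\mathcal B\le Cs_n$, the lower bound follows.

For the stated parameters, either $m=1$ or $m\le2\mathcal B/b_*$. In the latter case, with $c$ the constant in the stepsize,

$$\frac\eta\gamma(1+\eta mL)^2\le\frac{2\eta}\gamma+\frac{2\eta^3m^2L^2}\gamma\le(2c+2c^3)b_*\le c_0b_*.$$

Thus Theorem 4 applies, and $T=m\lceil C\Delta/(\eta m\epsilon)\rceil$ steps suffice. Since $\mathcal B\le mb_*\le\mathcal B+b_*$, the cost is at most

$$2db_*T\le2d(\mathcal B+b_*)+Cdb_*\Delta/(\eta\epsilon),$$

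which has order (7). □

### Proof of Corollary 7

*Proof* Let $\gamma=1/(2L)$ and $e=\hat g(x)-\nabla f(x)$. Optimality in (8) gives

$$(x-x^+)/\gamma+\nabla f(x^+)-\hat g(x)\in\partial F(x^+).$$

Nonexpansiveness gives $\|x-x^+\|/\gamma\le\|g_\gamma(x)\|+\|e\|$. Hence

$$\operatorname{dist}(0,\partial F(x^+))\le\tfrac32\|g_\gamma(x)\|+\tfrac52\|e\|.$$

Apply Lemma 13 and the upper-bound argument of Corollary 6, with $\epsilon$ reduced by a constant factor. That argument needs no restriction on $n$ or $d$. □

### Proof of Theorem 8

*Proof* Take $\gamma=1/(2L)$. Applying (9) at $p(x_t)$ gives $\Phi_t\le(\frac1{2\lambda}+\frac\gamma2)W_t\le W_t/\lambda$. With $\rho=\lambda\eta/8$, Lemma 14 yields

$$\Phi_{t+1}\le(1-\rho)\Phi_t-\eta W_t/8+\eta\delta^2+\eta Y_t.$$

We have $\rho M\le\lambda(\eta m+1/L)/8\le1/4$, so Lemma 16 applies. Multiplying by $\Lambda_t$ and summing gives $(1-\rho)^{-T}\Phi_T\le2\mathsf Z$. Therefore

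$$\Phi_T\le2(1-\rho)^T\Delta+16\delta^2/\lambda.\tag{S13}$$

Now let $x=x_T$ and $p=p(x)$. Strong convexity of the subproblem in (8) and smoothness of $f$ give, respectively,

$$\begin{aligned}h(x^+)&\le h(p)-\langle\hat g(x),x^+-p\rangle+\tfrac1{2\gamma}\big(\|p-x\|^2-\|x^+-x\|^2-\|x^+-p\|^2\big),\\ f(x^+)&\le f(p)+\langle\nabla f(x),x^+-p\rangle+\tfrac L2\big(\|x^+-x\|^2+\|p-x\|^2\big).\end{aligned}$$

Adding these and using Young's inequality, we obtain

$$F(x^+)-F^*\le\tfrac32(F_\gamma(x)-F^*)+\tfrac\gamma2\|\hat g(x)-\nabla f(x)\|^2.$$

Together with (S13) and Lemma 13, this proves the convergence bound.

For the query count, take $m=\lceil\mathcal B/b_*\rceil$ and

$$\eta=\min\Big\{\frac1{2L},\ \frac{cb_*}{L\mathcal B^{2/3}},\ \frac1{\lambda m}\Big\}.$$

Condition (4) holds as in the proof of Corollary 6. Since $m\le1/(\lambda\eta)$, a whole number of epochs with $T=O(\log(\Delta/\epsilon)/(\lambda\eta))$ suffices. The total cost is at most $2db_*T+d\mathcal B$, which has the stated order. □
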